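\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{ev}}

\title{Exact thresholds for model selection and estimation in the Stochastic Block Model when only the degrees are observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of a graph drawn from the Stochastic Block Model are known to reveal its classes when these have distinct mean degrees. We remove this assumption and find exact conditions under which each parameter can be estimated from the degrees alone. Let the edge density be of order $\rho$. Among models with at most $K\geq4$ classes, the number of classes can be consistently estimated at almost every model of each pattern of ties if and only if $n\rho^{3K-3}\to\infty$. For the class proportions the condition is $n\rho^{3K}\to\infty$. A single algorithm estimates both in every block model when $\rho=n^{-o(1)}$, and no algorithm does so otherwise. The connection matrix cannot be estimated from one degree sequence once there are three classes. We give the exact number of independent sequences that it requires, which is $Q-\sqrt{2Q}+O(1)$ for dense graphs with $Q$ classes.
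\end{abstract}

\section{Introduction}

Among the summaries of a network, the list of its degrees is one of the easiest to obtain. A survey may ask people how many contacts they have without asking who these are. The owner of a sensitive graph may agree to release information on its degrees but not its edges \citep{KS}. It is natural to ask how much of the structure of the graph these $n$ numbers retain.

We study this question in the Stochastic Block Model (SBM) of \citet{HLL}. Nodes fall into $Q$ latent classes with proportions $\alpha$, and are joined with probabilities given by a connection matrix $\pi$. \citet{CDR} proved that, if the classes have distinct mean degrees, the largest gaps between sorted degrees recover the labels, $Q$ and $\alpha$. They concluded that the degrees asymptotically suffice for the whole of the inference. Two obstacles lie between their theorems and this conclusion. Their assumption excludes the most studied block models, such as the planted partition, in which all classes have the same degree distribution. Moreover, their estimator of $\pi$ goes back to the adjacency matrix.

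Our aim is to settle both points, with matching positive and negative results. Equal mean degrees turn out not to prevent the estimation of $Q$ and $\alpha$. The class sizes fluctuate by about $\sqrt n$, and this shifts the degrees of each class by its own random amount. In a dense graph the shifts can be read from the histogram. In a sparser graph only finitely many of their moments rise above the noise, which produces an infinite sequence of thresholds. Counting the classes requires an average degree much larger than $n^{1/2}$ if there are at most two of them, $n^{4/5}$ for three, $n^{8/9}$ for four, $n^{11/12}$ for five, and so on. For the connection matrix the conclusion above fails. One degree sequence yields only $3Q-1$ functions of the parameters, and we determine how many sequences are needed to yield them all.

Degree-based inference has been developed in several directions. \citet{BCL} relate the degree distribution to the method of moments, and \citet{CA} estimate a graphon after sorting the nodes by degree. \citet{ORL} build goodness-of-fit tests on the degrees. \citet{LL} show that the uniform central limit theorem for the degree distribution breaks down at the atoms of a block model, which is where our information comes from. Ties between mean degrees are usually resolved with richer statistics, such as common neighbors \citep{CDR} or rooted motifs \citep{SR}. The influence of the random labels on subgraph counts in regular graphons is described by \citet{BCJ}. We know of no earlier necessary and sufficient condition for estimating $Q$, $\alpha$ or $\pi$ from the degrees alone.

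Our proofs draw on two other lines of work. The first is the binomial model for the degrees of a homogeneous random graph \citep{MW,MS,LW23,LW24}. From it we deduce a contiguity theorem for the SBM. The second is the method of moments for Gaussian mixtures \citep{P,KMV,MV,AFS,ARS}, together with the lower bounds obtained by matching moments \citep{HP,HK}. The ideas we borrow are credited where they are used.

Section \ref{model} contains the model, the algorithm and the main results. Section \ref{indep} compares the degrees with independent variables. The algorithm is analyzed in Section \ref{upper}, and the matching impossibility results are proved in Section \ref{lower}. Section \ref{matrix} deals with the connection matrix. Two technical lemmas are proved in the appendices.

\section{The Stochastic Block Model and its degrees}\label{model}

\subsection{Model}

A model is a triple $\theta=(Q,\alpha,B)$. Here $\alpha$ is a probability vector on $[Q]=\{1,\dots,Q\}$ with positive entries, and $B$ is a symmetric $Q\times Q$ matrix with entries in $(0,1)$ and pairwise distinct rows. The labels $Z_1,\dots,Z_n$ are independent with law $\alpha$. Given the labels, the edges $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables with parameters $\pi_{Z_iZ_j}$, where $\pi=\rho B$. There are no loops. We observe only
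\[ D=(D_1,\dots,D_n),\qquad D_i=\sum_j X_{ij}. \]
The sequence $\rho=\rho_n\in(0,1]$ is known, and $\rho=1$ is the model of \citet{CDR}. Throughout the paper we assume that
\[ \lambda:=n\rho\geq n^{\eta}\quad\text{for some fixed }\eta>0. \]
Constants $c,C>0$ and implied constants do not depend on $n$. Consistency means convergence in probability, up to a relabeling of the classes.

Define
\[ b_q=\sum_r\alpha_rB_{qr},\qquad s_q=\sum_r\alpha_rB_{qr}^2 . \]
A \emph{group} is a maximal set of classes with the same $b_q$. The partition of $[Q]$ into groups is the \emph{tie pattern}. The model is \emph{balanced} if it has a single group. At the other extreme lies the assumption of \citet{CDR}:
\begin{equation}\label{A}\tag{A}
b_1,\dots,b_Q\text{ are distinct.}
\end{equation}
For fixed $\alpha$, a tie pattern imposes linear equations of constant rank on $B$. The models with a given $Q$ and tie pattern therefore form a manifold.

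\begin{dfn}
A property holds at \emph{almost every model} if it holds almost everywhere on each of these manifolds.
\end{dfn}

In particular, balanced models are not discarded as negligible.

\subsection{Joint degree distribution}

Let $N=(N_q)$ be the vector of class sizes and $\xi^n=(N-n\alpha)/\sqrt n$. The vector $\xi^n$ converges in law to a nondegenerate Gaussian vector of $H=\{\xi\in\R^Q:\sum_q\xi_q=0\}$. Given the labels, the degree of a node of class $q$ has a law $F_q$ with generating function
\begin{equation}\label{pgf}
f_q(1+u)=\prod_r(1+\rho B_{qr}u)^{N_r-\one_{q=r}}.
\end{equation}
For a law $R$ on integer vectors, $R^{\ev}$ denotes $R$ conditioned on an even sum. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both.

\begin{theorem}\label{contig}
Let $z=z^n$ be label vectors such that $N/n\to\alpha$, and let $R_z=\bigotimes_iF_{z_i}$. The law of $D$ given $Z=z$ and the law $R_z^{\ev}$ are mutually contiguous.
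\end{theorem}

Put $g_{x,y}(\tau)=\exp(x\tau-y\tau^2/2)$. Expanding the logarithm of \eqref{pgf} gives, for bounded $\xi^n$ and bounded complex $\tau$,
\begin{equation}\label{expansion}
f_q(1+u)=e^{\lambda b_qu}\,g_{(B\xi^n)_q,\,s_q}(\tau)\,e^{O(|\tau|/\sqrt n)},\qquad \tau=\rho\sqrt n\,u .
\end{equation}
The relation between $\tau$ and $u$ is kept throughout. Formula \eqref{expansion} leads to mixtures of the functions $g_{x,y}$. Let
\[ \cP_k=\Big\{p=(a,x,y)\in[0,1]^k\times\R^k\times[0,1]^k:\ \sum_la_l=1,\ \sum_la_lx_l=0\Big\}, \]
a set of dimension $3k-2$. For $p\in\cP_k$ write
\[ M_p(\tau)=\sum_la_lg_{x_l,y_l}(\tau)=1+\sum_{j\geq2}c_j(p)\tau^j,\qquad c^J(p)=(c_2(p),\dots,c_J(p)). \]
To a group $G$ of $k$ classes and a vector $\xi\in H$ we attach the point $p_G(\theta,\xi)\in\cP_k$ with coordinates
\[ a_q=\frac{\alpha_q}{\sum_{r\in G}\alpha_r},\qquad x_q=(B\xi)_q-\sum_{r\in G}a_r(B\xi)_r,\qquad y_q=s_q\qquad(q\in G). \]

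\subsection{Gaps and Moments Algorithm}

The algorithm, called GM, depends on a tolerance $\omega=\omega_n\to\infty$. Let $\|\cdot\|$ denote the supremum norm on the complex disc $|\tau|\leq\sqrt\rho$, that is, $|u|\leq1/\sqrt\lambda$.

\subsubsection*{Algorithm}
\begin{itemize}
\item Split the sorted degrees at every gap longer than $\lambda^{3/4}$.
\item For each resulting set of nodes $I$, with average degree $\overline D$, compute
\[ \widehat M(\tau)=\frac1{|I|}\sum_{i\in I}e^{-\overline Du}(1+u)^{D_i}=\sum_j\widehat c_j\tau^j. \]
\item Find the least $\widehat k$ for which some $\widehat p=(\widehat a,\widehat x,\widehat y)\in\cP_{\widehat k}$ satisfies $\|\widehat M-M_{\widehat p}\|\leq\omega/\sqrt n$, and choose such a $\widehat p$. If there is none, take any point of $\cP_1$.
\item Return the sum $\widehat Q$ of the numbers $\widehat k$, and the list $\widehat\alpha$ of all the numbers $\widehat a_l|I|/n$.
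\end{itemize}

\subsection{Main results}

Define
\[ \kappa_2=2,\qquad\kappa_3=5,\qquad\kappa_K=3K-3\quad(K\geq4). \]

\begin{theorem}\label{main}
Consider the models with at most $K$ classes, and estimators based on $D$.
\begin{enumerate}[(a)]
\item Let $K\geq2$. Some estimator of $Q$ is consistent at almost every model if and only if $n\rho^{\kappa_K}\to\infty$.
\item Let $K\geq3$. Some estimator of $\alpha$ is consistent at almost every model if and only if $n\rho^{3K}\to\infty$. The condition is necessary even when $Q=K$ is known.
\item Let $K\geq2$. For a suitable $\omega$, $\widehat Q$ is consistent at every model if $n\rho^{4K-4}\to\infty$, and $\widehat\alpha$ is consistent at every model if $n\rho^{4K-2}\to\infty$.
\end{enumerate}
\end{theorem}

The GM algorithm attains the thresholds in (a) and (b), with a small modification in (a) when $K\leq3$. Without a bound on the number of classes, the answer involves no exceptional set.

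\begin{cor}\label{universal}
If $\rho=n^{-o(1)}$, the GM algorithm with $\omega=\ln n$ consistently estimates $Q$ and $\alpha$ at every model. Otherwise neither $Q$ nor $\alpha$ has an estimator based on $D$ which is consistent at every model.
\end{cor}

For the connection matrix, obstructions appear even under \eqref{A}. We allow the observation of the degree sequences of $m$ independent graphs, each with $n$ nodes and its own labels.

\begin{theorem}\label{mainB}
Fix $Q$ and $m$, and consider the models with $Q$ classes which satisfy \eqref{A}.
\begin{enumerate}[(a)]
\item Some estimator of $B$ is consistent at almost every such model if and only if
\[ m\geq Q,\qquad\text{or}\qquad m<Q,\quad n\rho^2\to\infty\quad\text{and}\quad\binom{Q-m+1}{2}<Q. \]
\item Let $m=1$. The vectors $\alpha$ and $b$ can be consistently estimated, and so can $s$ if $n\rho^2\to\infty$. Conversely, suppose that a continuous function $T(\alpha,B)$ has an estimator which is consistent almost everywhere. Then, outside a null set, $T$ is a function of $(\alpha,b,s)$, and of $(\alpha,b)$ alone if $n\rho^2\not\to\infty$.
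\end{enumerate}
\end{theorem}

When $n\rho^2\to\infty$, the least number of sequences is thus as follows.
\[
\begin{array}{c|cccccccc}
Q&2&3&4&5&6&7&10&100\\\hline
m&1&2&2&3&4&4&7&87
\end{array}
\]

\section{Comparison with independent degrees}\label{indep}

\subsection{Contiguity (proof of Theorem \ref{contig})}

We use the following known result. The first case follows from \citet[Proposition 1.1(i)]{LW24}. The second follows from \citet[Theorem 1.4(b)]{LW23} and, for dense graphs, from \citet[Theorem 1]{MS}.

\begin{theorem}\label{binomial}
Let $\nu,\nu'\asymp n$. Consider a uniform graph on $\nu$ nodes, or a uniform bipartite graph on $\nu+\nu'$ nodes, with a prescribed number of edges and edge density in $[cn^{\eta-1},1-c]$. Its degree sequence is within $o(1)$ in total variation of independent binomial variables with a common success probability, conditioned to have the prescribed sum (on each side in the bipartite case). The number of trials of a node is its number of possible neighbors.
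\end{theorem}

We also need a conditional local limit theorem, proved in Appendix \ref{appLLT}. Let $\varphi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$.

\begin{lemma}\label{llt}
Fix $k$. For each $n$, let $(S_i,V_i)_{i\leq n}$ be independent copies of a pair $(S,V)$ with $V\in\mathbb Z^k$, and let $V'$ be a conditionally independent copy of $V$ given $S$. Let $U=(V-\psi(S))/h$, where $1\leq h\leq n$. The law of $(S,V)$, the function $\psi$ and $h$ may depend on $n$. Assume that:
\begin{enumerate}[(i)]
\item $\E U=0$, $\operatorname{Cov}U\to\Gamma>0$, $\E|U|^4=O(1)$, and $\E(U|S)\to0$ in $L^2$;
\item $P(V-V'=v)\geq ch^{-k}$ for all $v\in\mathbb Z^k$ with $|v|_1\leq h$.
\end{enumerate}
Then, in probability,
\[ \sup_{v\in\mathbb Z^k}\left|(h\sqrt n)^kP\Big(\sum_iV_i=v\,\Big|\,S_1,\dots,S_n\Big)-\varphi_\Gamma\Big(\frac{v-\sum_i\psi(S_i)}{h\sqrt n}\Big)\right|\longrightarrow0. \]
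\end{lemma}

\begin{proof}[Proof of Theorem \ref{contig}]
We work given $Z=z$. Passing to a subsequence, we may assume that $\rho$ converges. Let $Y_{ir}$ be independent binomial variables with parameters $(N_r-\one_{z_i=r},\rho B_{z_ir})$, and let $S_i=\sum_rY_{ir}$. The vector $S$ has law $R_z$. Its sum is even with probability tending to $1/2$, because $f_q(-1)\to0$. Put
\[ X^+_{qr}=\sum_{z_i=q,\ z_j=r}X_{ij},\qquad Y^+_{qr}=\sum_{z_i=q}Y_{ir},\qquad\sigma=\sqrt{n\lambda}. \]
The matrices $X^+$ and $Y^+$ have the same mean. Fix $A\geq1$, and let $\cE$ be the set of symmetric integer matrices with even diagonal whose entries are within $A\sigma$ of this mean. Chebyshev's inequality gives $P(X^+\notin\cE)=O(A^{-2})$. The constants in steps 1 and 2 may depend on $A$.

\paragraph{1. A formula for the density.} Given $X^+$, the subgraphs within and between classes are independent and uniform with prescribed numbers of edges. Apply Theorem \ref{binomial} to each of them. The measure $P(D\in\cdot\,,X^+\in\cE)$ is then within $o(1)$ in total variation of
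\[ \widetilde P=\sum_{e\in\cE}P(X^+=e)\,P(S\in\cdot\mid Y^+=e). \]
By Bayes' formula and the independence of the classes, the density of $\widetilde P$ with respect to $R_z$ is
\begin{equation}\label{density}
L(d)=\sum_{e\in\cE}\frac{P(X^+=e)}{P(Y^+=e)}\prod_qP(Y^+_{q\cdot}=e_{q\cdot}\mid S=d).
\end{equation}

\paragraph{2. Its order of magnitude.} By the de Moivre--Laplace theorem, the ratio in \eqref{density} is of order $\sigma^{Q^2-Q(Q+1)/2}=\sigma^{Q(Q-1)/2}$, uniformly on $\cE$.

The $q$-th factor of the product vanishes unless $\sum_re_{qr}=t_q$, where $t_q=\sum_{z_i=q}d_i$. To estimate it, apply Lemma \ref{llt} to the nodes of class $q$. Take $V_i=(Y_{ir})_{r<Q}$ and $h=\sqrt\lambda$, and let $\psi$ be the affine regression of $V$ on $S$. The vector $(Y_{ir}-\E Y_{ir})_r/h$ satisfies a local limit theorem with a nondegenerate Gaussian limit. Hence, uniformly over values of $S_i$ within $O(h)$ of the mean, the conditional law of $U$ satisfies a local limit theorem with one and the same centered Gaussian limit. This gives (ii), and also (i) since fourth moments are bounded.

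We obtain an event $\Omega_q$, depending only on the degrees of class $q$, such that $R_z(\Omega_q)\to1$. On $\Omega_q$ the $q$-th factor is of order $\sigma^{-(Q-1)}$ for all $e\in\cE$ with $\sum_re_{qr}=t_q$. Thus, on $\Omega=\bigcap_q\Omega_q$,
\[ L(d)\asymp\sigma^{-Q(Q-1)/2}\,\#\{e\in\cE:\ e\text{ has row sums }t_1,\dots,t_Q\}. \]
Such a matrix is determined by its off-diagonal entries, so $L\leq C$ on $\Omega$.

Let $\Omega'$ be the event that each $t_q$ is within $A\sigma/2$ of its mean, and let $d\in\Omega\cap\Omega'$ have an even sum. Choose the off-diagonal entries within $A\sigma/(2Q)$ of their means. Choose the parity of $e_{qQ}$ so that $e_{qq}$ is even, for each $q<Q$. Then $e_{QQ}$ is even too, and $e\in\cE$. Hence $L(d)\geq c$.

\paragraph{3. Conclusion.} For $e\in\cE$ we have $P(X^+_{q\cdot}=e_{q\cdot})\leq CP(Y^+_{q\cdot}=e_{q\cdot})$. The marginal of $\widetilde P$ on class $q$ is therefore at most $C$ times that of $R_z$. It follows that $\widetilde P(\Omega_q^c)\to0$ for each $q$.

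Let $\mathcal A_n$ be sets of vectors with even sum. If $R_z(\mathcal A_n)\to0$, then $\widetilde P(\mathcal A_n)\leq CR_z(\mathcal A_n)+\widetilde P(\Omega^c)\to0$, and so $\varlimsup P(D\in\mathcal A_n)=O(A^{-2})$. If $P(D\in\mathcal A_n)\to0$, then $R_z(\mathcal A_n\cap\Omega\cap\Omega')\to0$, and so $\varlimsup R_z(\mathcal A_n)=O(A^{-2})$. Now let $A\to\infty$.
\end{proof}

\subsection{Reduction to an independent sample}

In a sparse balanced model, the constraint on the number of nodes in each class becomes invisible. General results of this kind for permutation mixtures are due to \citet{HNW}.

\begin{prop}\label{iid}
Let $\theta$ be balanced, let $\rho\to0$, and fix class sizes $N$ such that $\xi^n$ is bounded. Put $F=\sum_q\alpha_qF_q$. The law of $D$ given $N$ and the law $(F^{\otimes n})^{\ev}$ are mutually contiguous.
\end{prop}

\begin{proof}
Let $\overline R$ be the average of $R_z$ over the label vectors with sizes $N$. Theorem \ref{contig} holds along every sequence of such vectors, hence uniformly over them. By Markov's inequality it passes to averages. So the law of $D$ given $N$ is mutually contiguous with $\overline R^{\,\ev}$.

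Keep the laws $F_q$ fixed. Draw new independent labels $Z_i^*$ with law $\alpha$, and then $S_i$ with law $F_{Z_i^*}$. If $N^*$ denotes the new class sizes, the density of $\overline R$ with respect to $F^{\otimes n}$ is $P(N^*=N\mid S)/P(N^*=N)$.

Every $F_q$ has mean $\lambda b+o(\sqrt\lambda)$ and variance $\lambda b(1+o(1))$, where $b$ is the common value of the $b_q$. By the local limit theorem, these laws are within $o(1)$ of each other in total variation. Hence the law of $Z^*_i$ given $S_i$ tends to $\alpha$ in probability. Lemma \ref{llt} then applies to $V_i=(\one_{Z_i^*=q})_{q<Q}$, with $h=1$ and constant $\psi$. It shows that the density tends to $1$ in probability. Thus $\overline R$ is within $o(1)$ of $F^{\otimes n}$ in total variation.
\end{proof}

\subsection{Bound of the Hellinger distance}

Fix $b>0$. Call \emph{admissible} the law of a sum of independent Bernoulli variables with parameters at most $1-c$, whose mean is $\lambda b+O(\sqrt\lambda)$.

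\begin{lemma}\label{hellinger}
Let $F,F'$ be mixtures of admissible laws, and let $F_0$ be admissible with $F\geq cF_0$. Suppose that their generating functions satisfy
\[ |f(1+u)-f'(1+u)|\leq\frac C{\sqrt n}\,(1+\sqrt\lambda|u|)^C\,|f_0(1+u)|\qquad\text{for }|u|\leq\frac{\ln^2n}{\sqrt\lambda}. \]
Then $\sum_d\big(\sqrt{F(d)}-\sqrt{F'(d)}\big)^2=O(1/n)$.
\end{lemma}

\begin{proof}
Put $w=|d-\lambda b|/\sqrt\lambda$. By Bernstein's inequality, the integers $d$ with $w>\ln n$ contribute $o(1/n)$. Let $w\leq\ln n$.

An admissible law tilted by $e^{\beta\cdot}$, with $|\beta|\leq1$, is the law of a Bernoulli sum with variance of order $\lambda$. Hence some $\beta=O((1+w)/\sqrt\lambda)$ gives the tilt of $F_0$ the mean $d$. The local limit theorem for Bernoulli sums then yields
\begin{equation}\label{saddle}
F_0(d)\geq c\lambda^{-1/2}f_0(e^\beta)e^{-\beta d}.
\end{equation}
Every admissible generating function $f_*$ satisfies, for $|t|\leq\pi$,
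\[ |f_*(e^{\beta+it})|\leq f_*(e^\beta)e^{-c\lambda t^2},\qquad \ln\big(f_*(e^\beta)e^{-\beta d}\big)=O(\ln^2n). \]
Now use Cauchy's formula:
\[ F(d)-F'(d)=\frac1{2\pi}\int_{-\pi}^\pi(f-f')(e^{\beta+it})\,e^{-(\beta+it)d}\,dt. \]
The range $|t|>\ln^2n/(2\sqrt\lambda)$ contributes at most $e^{-c\ln^4n}$, which is less than $F_0(d)/n$. On the remaining range the hypothesis applies, with $\sqrt\lambda|u|=O(1+w+\sqrt\lambda|t|)$. Integrating and using \eqref{saddle}, we get
\[ |F(d)-F'(d)|\leq Cn^{-1/2}(1+w)^CF_0(d). \]
Finally $(\sqrt F-\sqrt{F'})^2\leq(F-F')^2/(cF_0)$, and $w$ has bounded moments under $F_0$.
\end{proof}

Say that two sequences of laws are \emph{separable} if some events have probability tending to $1$ under the first and to $0$ under the second.

\begin{lemma}\label{overlap}
If $n$ pairs $(F_i,F_i')$ satisfy the conclusion of Lemma \ref{hellinger} uniformly, and the $F_i$ are mixtures of admissible laws, then $(\bigotimes F_i)^{\ev}$ and $(\bigotimes F_i')^{\ev}$ are not separable. The same holds for products of a fixed number of such pairs of laws.
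\end{lemma}

\begin{proof}
Put $A_i^\pm=\sum_d(\pm1)^d\sqrt{F_i(d)F_i'(d)}$. Then $A_i^+=1-O(1/n)$, and the Cauchy--Schwarz inequality gives $A_i^-=f_i(-1)+o(1)=o(1)$. The Hellinger affinity of the conditioned laws is at least $\frac12(\prod A_i^++\prod A_i^-)\geq c$. Affinity is multiplicative over products, and it tends to $0$ for separable sequences.
\end{proof}

\section{Consistency proof of the GM algorithm}\label{upper}

\subsection{Concentration of the empirical generating function}

Given $Z_i=q$ alone, $D_i$ is binomial with parameters $(n-1,\rho b_q)$. By Bernstein's inequality and a union bound, all the differences $|D_i-\lambda b_{Z_i}|$ are at most $\sqrt\lambda\ln n$ with probability tending to $1$. The first step of the algorithm then returns exactly the node sets of the groups, as in \citet{CDR}. Fix a group $G$, with node set $I$ and common value $b$.

\begin{prop}\label{empirical}
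We have $\|\widehat M-M_{p_G(\theta,\xi^n)}\|=O_P(n^{-1/2})$.
\end{prop}

\begin{proof}
Since $\xi^n$ is tight, we may condition on labels for which it is bounded. By Theorem \ref{contig}, we may then suppose that the degrees are independent.

For $|u|=2/\sqrt\lambda$, we have
\[ |e^{-\lambda bu}(1+u)^{D_i}|\leq\exp\big((D_i-\lambda b)\operatorname{Re}u+D_i|u|^2/2\big). \]
The right-hand side is bounded in $L^2$, because $\E e^{tD_i}\leq\exp((e^t-1)\E D_i)$ and $\E D_i=\lambda b+O(\sqrt\lambda)$. So the average of $e^{-\lambda bu}(1+u)^{D_i}$ over $I$ has variance $O(1/n)$ at each point of this circle. By Cauchy's formula, it is within $O_P(n^{-1/2})$ of its mean uniformly on $|u|\leq1/\sqrt\lambda$. By \eqref{expansion}, this mean equals
\[ \sum_{q\in G}a_q\,g_{(B\xi^n)_q,s_q}(\tau)+O(n^{-1/2}). \]
Lastly $\overline D=\lambda b+\rho\sqrt n\,\mu+O_P(\sqrt\rho)$, where $\mu=\sum_{q\in G}a_q(B\xi^n)_q$. Hence $e^{(\lambda b-\overline D)u}=e^{-\mu\tau}(1+O_P(n^{-1/2}))$ on the disc. Multiplying the two estimates gives the result.
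\end{proof}

By Cauchy's inequalities, the coefficient $c_j$ is thus observed with an error $O_P((n\rho^j)^{-1/2})$.

\subsection{Mixtures and their first coefficients}

\begin{dfn}
Let $p\in\cP_k$.
\begin{itemize}
\item It is \emph{$J$-separated} if $c^J(p)$ is not in the closure of $c^J(\cP_{k-1})$.
\item It is \emph{$J$-determined} if $p_i\in\cP_k$ and $c^J(p_i)\to c^J(p)$ imply $p_i\to p$, up to the order of the terms.
\item It is \emph{regular} if its weights $a_l$ are positive and the $3k$ functions $\tau^jg_{x_l,y_l}(\tau)$, $j=0,1,2$, are linearly independent modulo $\tau^{3k}$.
\end{itemize}
\end{dfn}

The first two properties persist when $J$ increases. The functions in the third are proportional to the partial derivatives of $M_p$. So a point with positive weights is regular exactly when $c^{3k-1}:\cP_k\to\R^{3k-2}$ has an invertible differential there.

\begin{lemma}\label{mixtures}
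Let $k\geq2$.
\begin{enumerate}[(a)]
\item Every $p\in\cP_k$ with positive weights and distinct pairs $(x_l,y_l)$ is $(4k-4)$-separated and $(4k-2)$-determined.
\item Almost every $p\in\cP_k$ is regular, $(3k-3)$-separated and $3k$-determined.
\item If $k\geq3$, there are regular $p,p'\in\cP_k$ with $c^{3k-1}(p)=c^{3k-1}(p')$, whose weights are less than $1/2$ and differ as unordered lists.
\end{enumerate}
\end{lemma}

The proof, and the relation to known results on Gaussian mixtures, are in Appendix \ref{appMix}.

\subsection{The mixtures produced by block models}\label{produced}

We must check that ties and the symmetry of $B$ do not confine $p_G$ to the exceptional sets of Lemma \ref{mixtures}. Let $\cB_Q$ be the manifold of balanced parameters with $Q$ classes. Here we allow equal rows, which adds only a null set. On $\cB_Q\times H$ define
\[ \Psi^J(\theta,\xi)=\big(b,\ c^J(p_{[Q]}(\theta,\xi))\big)\in\R^J. \]
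Given $\alpha$, choose a $Q\times(Q-1)$ matrix $V$, with rows $V_q$, such that $V^\top\alpha=0$ and $V^\top\operatorname{diag}(\alpha)V$ is the identity. The balanced matrices are then $B=b\one\one^\top+VAV^\top$ with $A$ symmetric, and $p_{[Q]}$ has coordinates
\begin{equation}\label{balanced}
a=\alpha,\qquad x=VAV^\top\xi,\qquad y_q=b^2+V_qA^2V_q^\top.
\end{equation}

\begin{prop}\label{subm}\
\begin{enumerate}[(a)]
\item If $Q\geq3$, the map $(\theta,\xi)\mapsto(b,p_{[Q]})$ on $\cB_Q\times H$ is a submersion wherever $A$ is positive definite.
\item If $Q\geq3$, then for each tie pattern and each group $G$, the map $p_G$ is a submersion at almost every $(\theta,\xi)$.
\item For all $Q\geq1$, the map $\Psi^{\kappa_{Q+1}-1}$ is a submersion almost everywhere on $\cB_Q\times H$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The coordinates $b$ and $\alpha$ are free. The only linear relation between the rows of $V$ is $\sum\alpha_qV_q=0$. In the basis $V_1,\dots,V_{Q-1}$, the row $V_Q$ therefore has no zero coordinate. As $Q\geq3$, the matrices $V_q^\top V_q$ are linearly independent. Moreover $A\mapsto A^2$ is a diffeomorphism of the positive definite cone. Hence $A\mapsto y$ is a submersion. Finally $\xi\mapsto x$ maps $H$ onto $\alpha^\perp$.

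(b) Drop all inequality constraints on $B$, and keep the equalities of the pattern. This gives a connected analytic manifold which contains $\cB_Q$. The map $p_G$ is analytic. By (a) it is a submersion at some point, since restricting a mixture to $G$, renormalizing it and recentering it is a submersion. So it is a submersion almost everywhere.

(c) The case $Q=1$ is trivial. For $Q\geq3$ we have $\kappa_{Q+1}-1=3Q-1$, and the claim follows from (a), Lemma \ref{mixtures}(b) and analyticity.

For $Q=2$, write $B=b\one\one^\top+w\phi\phi^\top$ with $\phi=(\alpha_2,-\alpha_1)^\top$. Then $x_q=t\phi_q$ and $y_q=b^2+v\phi_q^2$, where $t=w\phi^\top\xi$ and $v=w^2\alpha_1\alpha_2$. For $w\neq0$, the numbers $(b,\alpha_1,t,v)$ are local coordinates. The derivatives of orders $2,3,4$ of $M_p/g_{0,b^2}$ at $0$ are $\alpha_1\alpha_2$ times
\[ t^2-v,\qquad(\alpha_2-\alpha_1)(t^3-3tv),\qquad(1-3\alpha_1\alpha_2)(t^4-6t^2v+3v^2). \]
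Their Jacobian with respect to $(\alpha_1,t,v)$ is a polynomial. At $\alpha_1=1/2$ it is a nonzero multiple of $t^3(t^3-3tv)$, so it is nonzero almost everywhere.
\end{proof}

\subsection{Proof of the positive results}

Suppose that $n\rho^J\to\infty$ and $\omega=o(\sqrt{n\rho^J})$, for instance $\omega=(n\rho^J)^{1/4}$. Let $G$ be a group of $k$ classes. By Proposition \ref{empirical}, with probability tending to $1$ we have $\widehat k\leq k$ and
\[ |c_j(\widehat p)-c_j(p_G(\theta,\xi^n))|\leq2\omega/\sqrt{n\rho^j}\longrightarrow0\qquad(j\leq J). \]
There is nothing more to prove if $k=1$. Otherwise, by Skorokhod's theorem we may assume that $\xi^n$ converges almost surely to its Gaussian limit $\xi$. Then $c^J(\widehat p)\to c^J(p_G(\theta,\xi))$ in probability. We pad $\widehat p$ with zero weights when necessary. If $p_G(\theta,\xi)$ is almost surely $J$-separated, then $P(\widehat k=k)\to1$. If it is almost surely $J$-determined, the same holds and $\widehat a$ is consistent as well.

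\paragraph{Every model.} Let $q\neq r$ belong to $G$. The difference of rows $B_{q\cdot}-B_{r\cdot}$ is nonzero and orthogonal to $\alpha$. It is thus not constant, and does not vanish on $H$. So $x_q\neq x_r$ almost surely, and Lemma \ref{mixtures}(a) proves Theorem \ref{main}(c). If $\rho=n^{-o(1)}$, the choice $\omega=\ln n$ is valid for all $J$ at once. This proves the first half of Corollary \ref{universal}.

\paragraph{Almost every model.} Let $Q\geq3$. Under a submersion, null sets have null preimages. By Proposition \ref{subm}(b) and Fubini's theorem, at almost every model the point $p_G(\theta,\xi)$ almost surely satisfies Lemma \ref{mixtures}(b). For $Q=2$, Lemma \ref{mixtures}(a) shows that $J=4$ suffices for $Q$ and $J=6$ for $\alpha$. This proves sufficiency in Theorem \ref{main}(b), and in Theorem \ref{main}(a) for $K\geq4$.

\paragraph{The cases $K=2,3$ of Theorem \ref{main}(a).} Put $J=\kappa_K$. Suppose that several groups are found. If $K=2$, return $2$. If $K=3$, each group has at most two classes, and GM succeeds because $J\geq4$.

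If a single group is found, return the least $k$ such that $(\overline D/\lambda,\widehat c_2,\dots,\widehat c_J)$ is within $(n\rho^J)^{-1/4}$ of $\Psi^J(\cB_k\times H)$. The true $Q$ passes this test with probability tending to $1$. The manifolds $\cB_1\times H$ and $\cB_2\times H$ have dimensions $1$ and $4$. So for $k<Q$ the closure of the semialgebraic set $\Psi^{\kappa_Q}(\cB_k\times H)$ is null in $\R^{\kappa_Q}$. By Proposition \ref{subm}(c), almost every $(\theta,\xi)\in\cB_Q\times H$ has its image outside this closure. Hence smaller values of $k$ are rejected. \qed

\section{Optimality of the thresholds}\label{lower}

\subsection{Matching the visible coefficients}

Let $T(\theta)$ be either the number of classes or the unordered list of proportions.

\begin{prop}\label{matching}
Suppose that $n\rho^{J+1}\not\to\infty$. Suppose that $\Psi^J$ takes the same value at $(\theta_0,\xi_0)\in\cB_Q\times H$ and $(\theta_0',\xi_0')\in\cB_{Q'}\times H$, that it is a submersion at both points, and that $T(\theta_0)\neq T(\theta_0')$. Then no estimator of $T$ is consistent almost everywhere on both $\cB_Q$ and $\cB_{Q'}$.
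\end{prop}

\begin{proof}
Restrict to a subsequence along which $n\rho^{J+1}$ is bounded, and suppose that $\widehat T$ is such an estimator. For a vector with sum $n$, let $\lfloor\cdot\rfloor$ round down all coordinates but the last, and adjust the last to keep the sum. Put
\[ \varepsilon_n(\theta,\xi)=\E_\theta\big(1\wedge\operatorname{dist}(\widehat T,T(\theta))\ \big|\ N=\lfloor n\alpha+\sqrt n\,\xi\rfloor\big). \]
By the local limit theorem for the multinomial law, the integral of $\varepsilon_n(\theta,\cdot)$ over a compact set is at most a constant times the unconditional risk at $\theta$. So $\varepsilon_n\to0$ locally in measure. Along a further subsequence, $\varepsilon_n\to0$ almost everywhere on both manifolds. Call these points good.

By Fubini's theorem, the image under $\Psi^J$ of the good points near $(\theta_0,\xi_0)$ contains almost all of a neighborhood of the common value. The same is true near $(\theta_0',\xi_0')$. Hence there are good points $(\theta,\xi)$ and $(\theta',\xi')$ with the same image and with $T(\theta)\neq T(\theta')$. The estimator separates the two conditional laws of $D$. By Proposition \ref{iid}, the corresponding laws $(F^{\otimes n})^{\ev}$ and $(F'^{\otimes n})^{\ev}$ are separable.

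Let $|u|\leq\ln^2n/\sqrt\lambda$. Then $|\tau|=\sqrt\rho\,\sqrt\lambda|u|\to0$. The two points share $b$ and $c_2,\dots,c_J$, and $\alpha^\top B\xi=0$ in a balanced model. Therefore \eqref{expansion} gives
\[ |f(1+u)-f'(1+u)|\leq C\,|e^{\lambda bu}|\left(|\tau|^{J+1}+\frac{|\tau|}{\sqrt n}\right). \]
Moreover $\rho^{(J+1)/2}=O(n^{-1/2})$ and $|f_1(1+u)|\asymp|e^{\lambda bu}|$. So Lemma \ref{hellinger} applies with $F_0=F_1$, and Lemma \ref{overlap} gives a contradiction.
\end{proof}

\subsection{Proof of the negative results}

\paragraph{Number of classes.} Let $J=\kappa_K-1$. By Proposition \ref{subm}(c), choose a point of $\cB_{K-1}\times H$ at which $\Psi^J$ is a submersion. Split one class into two classes with equal rows, halving its coordinates in $\alpha$ and $\xi$. This is a smooth map into $\cB_K\times H$ which preserves $\Psi^J$. So $\Psi^J$ is a submersion at the new point too. Proposition \ref{matching} proves necessity in Theorem \ref{main}(a).

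\paragraph{Proportions.} Let $K\geq3$ and $J=3K-1$. Take $p,p'$ from Lemma \ref{mixtures}(c). We have to realize them by block models.

Since all the weights $a_l$ are less than $1/2$, there are unit vectors $v_1,\dots,v_K$ spanning $\R^{K-1}$ with $\sum a_lv_l=0$. For $K=3$ they come from a triangle with sides $a_l$. For $K>3$, replace the two smallest lengths by one length slightly less than their sum. Each length is still less than the sum of the others, so induction applies. Then replace the new side by two sides in a new dimension.

The Gram matrix of these vectors has rank $K-1$ and kernel $\R a$. With $\alpha=a$, it therefore equals $VA_0^2V^\top$ for a positive definite $A_0$. Take $b=1/2$ and $A=tA_0$, with $t>0$ so small that $B$ has entries in $(0,1)$. By \eqref{balanced}, all the $y_q$ equal $y_0=1/4+t^2$. By the proof of Proposition \ref{subm}(a), every nearby $y$ and every $x\in a^\perp$ are attained with the same $\alpha$ and $b$, and with $A$ positive definite. Do the same for $a'$, with the same $t$.

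Now apply to $p$ and $p'$ the substitution
\begin{equation}\label{rescale}
(x_l,y_l)\mapsto(\varepsilon x_l,\ y_0+\varepsilon^2y_l),\qquad\text{that is,}\qquad M(\tau)\mapsto g_{0,y_0}(\tau)M(\varepsilon\tau).
\end{equation}
It preserves the weights, regularity and the equality of the coefficients up to order $J$. For small $\varepsilon>0$, both mixtures are realized in $\cB_K\times H$, at points where $\Psi^J$ is a submersion. Proposition \ref{matching} proves necessity in Theorem \ref{main}(b).

\paragraph{End of the proof of Corollary \ref{universal}.} If $\rho$ is not $n^{-o(1)}$, then $\rho\leq n^{-c}$ along a subsequence. The conditions of Theorem \ref{main}(a) and (b) then fail for large $K$. \qed

\section{Estimation of the connection matrix}\label{matrix}

This section proves Theorem \ref{mainB}. Assumption \eqref{A} defines an open set of full measure, so null sets are now Lebesgue null sets. Let $N^{(j)}$ be the class sizes in the $j$-th graph. The vectors $\zeta_j^n=(N^{(j)}-N^{(1)})/\sqrt n$, $2\leq j\leq m$, converge jointly in law to a nondegenerate Gaussian element $\zeta$ of $H^{m-1}$. Put
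\[ U(\alpha,\zeta)=\operatorname{span}(\alpha,\zeta_2,\dots,\zeta_m). \]
We shall see that the degrees reveal the restriction of $B$ to $U$, the vector $s$ if $n\rho^2\to\infty$, and nothing more about $B$.

\subsection{A consistent estimator}

Under \eqref{A}, the first step of GM recovers all the labels with probability tending to $1$. Ordering the classes by $b_q$ matches them across the graphs. Let $\rho W^{(j)}$ be the vector of average degrees of the classes in the $j$-th graph. Given the labels, its coordinates have variance $O(\rho)$, so that $W^{(j)}=BN^{(j)}+O_P(\rho^{-1/2})$. With $\widehat\alpha=N^{(1)}/n$ we get
\begin{equation}\label{equations}
\frac{W^{(1)}}n=B\widehat\alpha+o_P(1),\qquad\frac{W^{(j)}-W^{(1)}}{\sqrt n}=B\zeta^n_j+o_P(1).
\end{equation}
If $n\rho^2\to\infty$, Proposition \ref{empirical} for the group $\{q\}$ shows that $\widehat s_q=-2\widehat c_2$ is consistent for $s_q$. This proves the first claim of Theorem \ref{mainB}(b).

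Let $\widehat B$ minimize, over symmetric matrices with entries in $[0,1]$, the sum of the squared residuals in \eqref{equations}. When $m<Q$, add the squared residuals of the equations $\sum_r\widehat\alpha_rB_{qr}^2=\widehat s_q$. By compactness and Skorokhod's theorem, $\widehat B$ is consistent provided that the limiting equations almost surely have a unique solution. This is clear if $m\geq Q$, since then $U=\R^Q$. The remaining case follows from the next result and Fubini's theorem.

\begin{prop}
Let $k=Q-m\geq1$ satisfy $\binom{k+1}2<Q$. For almost every $(\alpha,\zeta,B)$, there is no nonzero symmetric matrix $\Delta$ such that $\Delta U=0$ and $s(\alpha,B+\Delta)=s(\alpha,B)$.
\end{prop}

\begin{proof}
For almost every $(\alpha,\zeta)$, all the $m\times m$ minors of the matrix $(\alpha,\zeta_2,\dots,\zeta_m)$ are nonzero. Then a nonzero vector of $U^\perp$ has at least $m+1$ nonzero coordinates. Also, the vectors of $U^\perp$ which vanish on $j\leq k$ given coordinates form a space of dimension $k-j$.

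Consider the matrices $\Delta\neq0$ with $\Delta U=0$ whose zero rows are exactly $j$ given rows. Necessarily $j<k$, and these matrices lie in a space of dimension $\binom{k-j+1}2$. For each of them, $B$ must satisfy the $Q-j$ affine equations
\[ \sum_r\alpha_r\Delta_{qr}(2B_{qr}+\Delta_{qr})=0 \]
indexed by the nonzero rows $q$.

The linear parts of these equations are independent. Indeed, a relation with coefficients $\alpha_qw_q$ means that $(w_q+w_r)\Delta_{qr}=0$ for all $q,r$. If some $w_q\neq0$, row $q$ provides at least $m+1$ indices $r$ with $w_r=-w_q$. The row of one of these provides at least $m+1$ indices at which $w$ equals $w_q$. Then $Q\geq2m+2$, that is, $Q\leq2k-2$. But $2k-2<\binom{k+1}2<Q$.

The matrices $B$ concerned thus form a semialgebraic set of codimension at least
\[ Q-j-\binom{k-j+1}2\geq Q-\binom{k+1}2>0. \]
There are finitely many choices for the zero rows.
\end{proof}

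\subsection{What cannot be estimated}

\begin{prop}\label{fibres}
Let $T(\alpha,B)$ be continuous, with values in a metric space. Suppose that it has an estimator based on $m$ degree sequences which is consistent almost everywhere. Then there is a set $\cG$ of full measure such that $T(\alpha,B)=T(\alpha,B')$ whenever $(\alpha,\zeta,B)$ and $(\alpha,\zeta,B')$ belong to $\cG$ and
\[ (B-B')\,U(\alpha,\zeta)=0,\qquad s(\alpha,B)=s(\alpha,B'). \]
If $n\rho^2\not\to\infty$, the second condition can be omitted.
\end{prop}

\begin{proof}
If $n\rho^2\not\to\infty$, restrict to a subsequence along which $n\rho^2$ is bounded. Given the class sizes, the law of the observations does not depend on the proportions. With $\zeta_1=0$, put
\[ \varepsilon_n(\alpha,\zeta,B)=\E_B\big(1\wedge\operatorname{dist}(\widehat T,T(\alpha,B))\ \big|\ N^{(j)}=\lfloor n\alpha+\sqrt n\,\zeta_j\rfloor\text{ for all }j\big). \]
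Let $(\alpha,\zeta,B)$ range over a compact set. The set of $(\alpha,\zeta)$ which produce a given list of class sizes has volume $O(n^{-(m+1)(Q-1)/2})$. This list has probability at least $cn^{-m(Q-1)/2}$ under all proportions $\alpha'$ within $n^{-1/2}$ of $\alpha$. These $\alpha'$ fill a volume of order $n^{-(Q-1)/2}$, and they satisfy $T(\alpha',B)=T(\alpha,B)+o(1)$ uniformly. Summing over the lists, we obtain
\[ \int\varepsilon_n\,d\alpha\,d\zeta\,dB\leq C\int\E_{\alpha',B}\big(1\wedge\operatorname{dist}(\widehat T,T(\alpha',B))\big)\,d\alpha'\,dB+o(1)\longrightarrow0. \]
Along a subsequence, $\varepsilon_n\to0$ on a set $\cG$ of full measure.

Take two points of $\cG$ as in the statement, and suppose that $T(\alpha,B)\neq T(\alpha,B')$. They prescribe the same class sizes. By averaging, there are label vectors with these sizes for which both conditional risks tend to $0$. The two laws of the observations given these labels are then separable. Contiguity is preserved by finite products, so by Theorem \ref{contig} the corresponding products of laws $R_z^{\ev}$ are separable.

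For each graph we have $(B-B')N^{(j)}=O(1)$. If the vectors $s$ agree, we also have $\sum_rN_r^{(j)}(B_{qr}^2-B_{qr}'^2)=O(\sqrt n)$. Let $w=\sqrt\lambda|u|\leq\ln^2n$. By \eqref{pgf},
\[ \ln\frac{f_q'(1+u)}{f_q(1+u)}=O\big(\rho|u|+\sqrt n\rho^2|u|^2+n\rho^3|u|^3\big)=O\left(\frac{(1+w)^3}{\sqrt n}\right). \]
Without the condition on $s$, the middle term becomes $n\rho^2|u|^2=\rho w^2$. It obeys the same bound when $n\rho^2$ is bounded. Lemma \ref{hellinger} thus applies to each pair $(F_q,F_q')$, and Lemma \ref{overlap} gives a contradiction.
\end{proof}

For $m=1$ the first condition reads $b=b'$, which completes the proof of Theorem \ref{mainB}(b). It remains to prove necessity in Theorem \ref{mainB}(a). Let $k=Q-m\geq1$. We show that even $T=\operatorname{tr}B$ cannot be estimated. Suppose that it can, and let $\cG$ be as above. Let $V$ denote a $Q\times k$ matrix whose columns span $U^\perp$.

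\paragraph{The case $n\rho^2\not\to\infty$.} Fix $(\alpha,\zeta)$ such that $\dim U=m$ and the section of $\cG$ has full measure. For small $t>0$, this section contains both $B$ and $B+tVV^\top$ for some $B$. These matrices agree on $U$ and have different traces, a contradiction.

\paragraph{The case $\binom{k+1}2\geq Q$.} For almost every $Q\times k$ matrix $V$, the $Q$ symmetric matrices $V_q^\top V_q$ are linearly independent. As $Q>k$, we can also require $0$ to be interior to the convex hull of the rows. Then $\ker V^\top$ contains a positive probability vector $\alpha$, and so it equals $U(\alpha,\zeta)$ for some $\zeta$. The independence persists for nearby $(\alpha,\zeta)$. We may therefore assume that the section of $\cG$ has full measure. Normalize $V$ so that $V^\top\operatorname{diag}(\alpha)V$ is the identity, and for small $t>0$ put
\[ B^\pm=\tfrac12\one\one^\top\pm tVV^\top. \]
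These two matrices agree on $U$, and both have $s_q=1/4+t^2|V_q|^2$.

The symmetric matrices which vanish on $U$ are the $VAV^\top$ with $A$ symmetric. In such a direction, the derivative of $s$ at $B^\pm$ is $(\pm2tV_qAV_q^\top)_q$, which ranges over all of $\R^Q$. Hence $B\mapsto(B|_U,s)$ is a submersion at $B^+$ and at $B^-$, into the product of the space of possible restrictions with $\R^Q$. As in Proposition \ref{matching}, the section of $\cG$ contains matrices arbitrarily near $B^+$ and $B^-$ with the same image. Their traces differ, a contradiction. \qed

\section{Conclusions}

Distinct mean degrees are not needed to count and weigh the classes from the degrees. What matters is the density: $n\rho^{3K-3}\to\infty$ to count up to $K\geq4$ classes, and $n\rho^{3K}\to\infty$ to weigh them. Between these two thresholds the number of classes can be estimated while the proportions cannot. The connection matrix is of a different nature. Even when all labels are recovered, it requires nearly as many independent degree sequences as there are classes.

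The exact exponents concern almost every model of each tie pattern. For consistency at every model with at most $K$ classes, the same conditions are necessary, but our sufficient exponents are $4K-4$ and $4K-2$. We have not determined whether the exceptional models really need more. This distinction disappears in Corollary \ref{universal}, where the number of classes is not bounded.

\appendix

\section{Proof of Lemma \ref{llt}}\label{appLLT}

Let $\chi(t)$ be the characteristic function of $\sum_iU_i/\sqrt n$ given $S_1,\dots,S_n$. By independence,
\[ \E\chi(t)=\big(\E e^{i\langle t,U\rangle/\sqrt n}\big)^n,\qquad\E|\chi(t)|^2=\left(\E\cos\frac{\langle t,V-V'\rangle}{h\sqrt n}\right)^n. \]
By (i), the covariance of $(V-V')/h$ tends to $2\Gamma$. The two expressions thus tend to $e^{-t^\top\Gamma t/2}$ and to its square. Hence $\chi(t)\to e^{-t^\top\Gamma t/2}$ in $L^2$ for each $t$.

By (ii), for $t'\in[-\pi,\pi]^k$,
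\[ 1-\E\cos\langle t',V-V'\rangle\geq ch^{-k}\sum_{|v|_1\leq h}(1-\cos\langle t',v\rangle)\geq c'\min(1,h^2|t'|^2). \]
For bounded $h$, the last inequality follows by keeping the unit vectors. For large $h$, keep the cube $|v|_\infty\leq h/k$ and use the usual bound on the Dirichlet kernel. Therefore $\E|\chi(t)|\leq e^{-c|t|^2}+e^{-cn}$ on the cube $[-\pi h\sqrt n,\pi h\sqrt n]^k$, whose volume is polynomial in $n$.

By Fourier inversion, the supremum in the lemma is at most the integral of $|\chi(t)-e^{-t^\top\Gamma t/2}|$ over this cube, plus $o(1)$. The expectation of this integral tends to $0$ by dominated convergence. \qed

\section{Proof of Lemma \ref{mixtures}}\label{appMix}

For large $C$, the function $e^{C\tau^2/2}g_{x,y}(\tau)$ is the moment generating function of a Gaussian law. The lemma is thus a statement on moments of Gaussian mixtures. Part (a) adapts the argument of \citet{KMV} and \citet{MV}. In part (b), generic regularity is due to \citet{ARS}. Generic uniqueness from $3k$ moments was conjectured by \citet{AFS}, and \citet{LAR} obtained it from $3k+2$ moments. We derive the form we need by the contact locus method of \citet{CC}. Part (c) starts from the non-uniqueness observed by \citet{P}. For the standard facts on semialgebraic sets, see \citet{BCR}.

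\paragraph{Linear independence.} We first show that
\begin{equation}\label{independent}
L\text{ distinct functions }g_{x,y}\text{ are linearly independent modulo }\tau^{2L-1}.
\end{equation}
\citet{KMV} prove that a nontrivial linear combination of $L$ Gaussian densities with distinct variances has at most $2L-2$ zeros. Sign changes persist under a small perturbation of the variances. So any nontrivial combination of $L$ distinct Gaussian densities has at most $2L-2$ sign changes. Some nonzero polynomial of degree at most $2L-2$ then has the same sign as the combination, and their product has a positive integral. Hence one of the moments of order at most $2L-2$ is nonzero, which is \eqref{independent}.

\paragraph{Proof of (a).} Let $k'\in\{k-1,k\}$ and $J=2(k+k')-2$. Suppose that $p_i\in\cP_{k'}$ and $c^J(p_i)\to c^J(p)$. The function $e^{\tau^2}M_{p_i}$ is the moment generating function of a Gaussian mixture with variances in $[1,2]$. Since $J$ is even, $\sum_la_lx_l^J$ stays bounded along the sequence.

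Along a subsequence, each term either converges or has $|x_l|\to\infty$. A term of the second kind contributes $o(1)$ to all coefficients of order less than $J$. If there were one, $M_p$ would agree modulo $\tau^J$ with a sum of at most $k'-1$ terms, contrary to \eqref{independent}. So the sequence is bounded. By \eqref{independent} again, each of its limit points has the same terms as $p$. This is impossible for $k'=k-1$, and gives the convergence for $k'=k$.

\paragraph{Proof of (b): regularity and separation.} In the rest of this appendix we let the $y_l$ be arbitrary real numbers when convenient. The independence required for regularity is the nonvanishing of a determinant of order $3k$, polynomial in $(x,y)$. Append a pair $(x_{k+1},0)$, and expand the new determinant along its three new columns. Their minor on the rows of orders $i_1<i_2<i_3$ is a nonzero multiple of $x_{k+1}^{i_1+i_2+i_3-3}$. The leading coefficient in $x_{k+1}$ is therefore a nonzero multiple of the old determinant. Thus
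\begin{equation}\label{append}
\text{appending a pair }(x,0)\text{ with large }x\text{ preserves regularity.}
\end{equation}
By induction the determinant is not identically zero. Its vanishing is unaffected by a common shift of the $x_l$. So almost every $p\in\cP_k$ is regular.

In particular $c^{3k-3}:\cP_k\to\R^{3k-4}$ is a submersion almost everywhere. The closure of $c^{3k-3}(\cP_{k-1})$ is semialgebraic of dimension at most $3k-5$. So almost every $p$ is $(3k-3)$-separated.

\paragraph{Proof of (b): determination.} Let $\gamma(x,y)\in\R^{3k+1}$ list the Taylor coefficients of $g_{x,y}$ of orders $0,\dots,3k$. Put $\Phi(p)=\sum_la_l\gamma(x_l,y_l)$ for unconstrained $p\in\R^{3k}$. Near a point where $\Phi$ is an immersion, its image is a hypersurface. Its unit normal $\nu$ is characterized, up to sign, by the vanishing of $h=\langle\nu,\gamma\rangle$ and of $\nabla h$ at each $(x_l,y_l)$. In particular $\nu$ does not depend on $a$.

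For almost every $p$, the Hessian of $h$ is invertible at each $(x_l,y_l)$. This is an algebraic condition, so one example suffices. Take all $y_l=0$ and distinct $x_l$. Since $h_y=-h_{xx}/2$, the polynomial $h(x,0)$, of degree at most $3k$, must be a multiple of $\prod_l(x-x_l)^3$. So the normal is unique, and $h_{xx}=0$ and $h_{xy}\neq0$ at each $(x_l,0)$.

Differentiate the equations $\nabla h(x_l,y_l)=0$ along a direction in which $\nu$ is stationary. By the invertibility of the Hessians, the pairs $(x_l,y_l)$ are stationary too. For almost every $p$, the kernel of the differential of the Gauss map at $\Phi(p)$ is thus exactly the span of the $\gamma(x_l,y_l)$.

Suppose that, for $p$ in a set of positive measure, there is a point $p'$ with $\Phi(p')=\Phi(p)$ which is not a reordering of $p$. By semialgebraic choice, $p'$ can be taken to be a smooth function of $p$ on an open set. Then $\Phi$ is also an immersion at $p'$, and it parametrizes the same piece of hypersurface near $p$ and near $p'$. Each $\gamma(x_l',y_l')$ lies in the kernel just described. By \eqref{independent} with $L=k+1$, each pair $(x'_l,y'_l)$ is one of the pairs of $p$. The weights then agree as well, a contradiction. Uniqueness is unaffected by multiplying $M_p$ by a function $ce^{x\tau}$. It therefore holds at almost every point of $\cP_k$.

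It remains to exclude unbounded sequences. Compactify the coordinates $x_l$ by $x\mapsto x/(1+|x|)$. The graph of $c^{3k-1}$ over $\cP_k$ is semialgebraic of dimension $3k-2$, so its frontier has smaller dimension. Hence the limits of $c^{3k-1}(p_i)$ along unbounded sequences form a null subset of $\R^{3k-2}$. For almost every $p$, the point $c^{3k-1}(p)$ avoids this set. Together with uniqueness, this shows that $p$ is $3k$-determined.

\paragraph{Proof of (c).} We begin with two terms. Let $x_1,x_2$ be the roots of $X^2=\varsigma X+z$, where $z>0$. They determine the weights, and $a_1a_2=z/(\varsigma^2+4z)$. Write $-y_l=v+\delta x_l$. Then
\[ \ln M_p(\tau)=v\tau^2/2+\Lambda(\tau+\delta\tau^2/2), \]
where $\Lambda$ is the cumulant generating function of the two-point law. Its cumulants of orders $2$ to $5$ are $z$, $z\varsigma$, $z\varsigma^2-2z^2$ and $z\varsigma^3-8z^2\varsigma$.

Let $k_j$ be the $j$-th derivative of $\ln M_p$ at $0$. We have $k_2=v+z$ and $k_3=z(\varsigma+3\delta)$. Choose $v$ and $\varsigma$ so that $k_2=0$ and $k_3=1$, and put $t=z\delta$. Then
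\[ k_4=\frac{1-6t^2-2z^3}z,\qquad k_5=\frac{1+t-18t^2+18t^3-(8-4t)z^3}{z^2}. \]
The equation $k_4=0$ defines a curve parametrized by $|t|<1/\sqrt6$, along which $\partial k_4/\partial z=-6z\neq0$. On this curve,
\[ k_5=\frac{-3+3t+6t^2+6t^3}{z^2},\qquad a_1a_2=\frac{z^3}{(1-3t)^2+4z^3}. \]
As $t\to\pm1/\sqrt6$, we have $k_5\to-\infty$ and
\[ a_1a_2\,|k_5|^{3/2}\longrightarrow\frac{(2\mp4/\sqrt6)^{3/2}}{(1\mp3/\sqrt6)^2}. \]
These two limits, about $4.40$ and $1.40$, are different. Moreover $k_5$ is a nonconstant algebraic function of $t$, so it has finitely many critical points. Every sufficiently negative value of $k_5$ is therefore attained at two noncritical points with different products $a_1a_2$. These are two regular mixtures which agree modulo $\tau^6$ and have different sets of weights.

We now add terms one at a time, keeping the agreement at the required order. Suppose that $p,p'$ are regular, have $k\geq2$ terms, and satisfy $M_p=M_{p'}$ modulo $\tau^{3k}$. Append to both the same pair $(x,0)$, with $x$ so large that \eqref{append} holds for both. Give it a large weight $A$. We look for corrections which tend to $0$ as $A\to\infty$ and which make the two sums agree modulo $\tau^{3k+3}$.

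The three new equations are absorbed by perturbing the new term in the first sum to $(A+w_0)\,g_{x+w_1/A,\,w_2/A}$. Its difference from $Ag_{x,0}$ is
\[ (w_0+w_1\tau-w_2\tau^2/2)\,e^{x\tau}+O(1/A). \]
So it is enough to solve, with $\widetilde p$ near $p$ and nonzero Jacobian, the limiting system
\begin{equation}\label{limiting}
M_{\widetilde p}(\tau)+\Pi(\tau)e^{x\tau}=M_{p'}(\tau)\quad\text{modulo }\tau^{3k+3},\qquad\deg\Pi\leq2,
\end{equation}
where $\widetilde p\in\R^{3k}$ is unconstrained. The coefficient of $\tau^i$ in $\Pi(\tau)e^{x\tau}$ is $x^iR(i)/i!$, where $R$ is an arbitrary polynomial of degree at most $2$. Take as unknowns the three coefficients of orders $3k$, $3k+1$ and $3k+2$. By interpolation of $R$, the coefficients of lower order are linear functions of these unknowns, with norm $O(1/x)$. As $x\to\infty$, the system \eqref{limiting} thus tends in $C^1$ to a triangular system. That system has the solution $\widetilde p=p$, and its Jacobian there is nonzero because $p$ is regular. By the implicit function theorem, \eqref{limiting} has a nondegenerate solution for large $x$, with $\widetilde p\to p$.

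The size of $A$ can in fact be prescribed. The three unknowns stay bounded, so $R=O(x^{-3k})$ and the coefficients $w_j$ are $O(x^{j-3k})$. Fix any $A>0$. The terms of degree at least two in $w$, which we wrote as $O(1/A)$, contribute $O(x^{i-6k})$ to the coefficient of $\tau^i$, and so do their derivatives with respect to the unknowns. For $i\leq3k+2$ this tends to $0$ as $x\to\infty$. The exact system for fixed $A$ therefore has the same triangular limit, and it too has a nondegenerate solution with $\widetilde p\to p$. Nondegeneracy means that the first enlarged mixture is regular, and the second is regular by \eqref{append}.

We can thus append to both mixtures a term of any prescribed weight, keeping them regular and equal modulo $\tau^{3k+3}$, while changing the weights by an arbitrarily small amount. Start from the two-term mixtures above, multiplied by a number slightly larger than $1/2$, so that their weights remain less than $1/2$. Append $k-2$ terms which share the remaining mass equally. The resulting weights are less than $1/2$, and they still differ as unordered lists. The two sums have the same total weight and the same mean, so they can be normalized and recentered together. Finally \eqref{rescale} brings all the $y_l$ into $(0,1)$. \qed

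\end{document}
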